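# Asymptotic Normality of a Combined Regression Estimator That Adapts to the Size of the Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Ullah (1999) combined a parametric and a kernel estimator of a regression function on $R^d$. They studied the limit law at a point when the parametric model is correct, incorrect, or at $L_2$ distance $\delta_n\to0$ from the truth. We construct a combined estimator whose bandwidth is computed from an estimate of $\delta_n$. We assume that the normalized departures from the model are uniformly smooth of a given order $s$ at the point and range over a compact subset of $L_2$; one fixed smooth departure is a special case. Let $c_n\to\infty$ arbitrarily slowly. Under regularity conditions, the estimator equals the parametric one with probability tending to one if $\sqrt n\,\delta_n\le c_n/2$. If $\sqrt n\,\delta_n\ge2c_n$, it is asymptotically normal with error of order $\delta_n^{d/(2s+d)}n^{-s/(2s+d)}$, which for $\delta_n\to0$ is smaller than both $\delta_n$ and the kernel rate. For Gaussian errors and small $\delta_n$ this rate is minimax. Given a bound on the smoothness of the normalized departure, the constant is minimax too, under Huber's criterion, and we obtain confidence intervals that are valid uniformly in $\delta_n$. We also show that, with a compactly supported kernel, Fan and Ullah's estimator does not have the normal limit stated for it under correct specification.

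*AMS subject classifications:* 62G08, 62G20, 62C20.

*Key words and phrases:* asymptotic distribution; bandwidth selection; combined estimator; local misspecification; minimax constant.

## 1. INTRODUCTION

We observe $n$ independent copies of $(X,Y)$, where $X\in R^d$ has density $h$ and

$$Y=\theta(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0. \tag{1.1}$$

The aim is to estimate $\theta(x)$ at a given point $x$. A parametric family $f(\beta,\cdot)$ is available, but it may be wrong. The least squares fit $f(\hat\beta,x)$ has error of order $n^{-1/2}$ if the family is correct, and is in general inconsistent otherwise. A kernel estimator has error of order $n^{-s/(2s+d)}$ whenever $\theta$ is smooth of order $s$.

Following Olkin and Spiegelman (1987), Ullah and Vinod (1993) and Burman and Chaudhuri (1994), Fan and Ullah (1999) took a convex combination of the two estimators with a data-driven weight. They considered $s=2$ and

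$$\theta=f(\beta_0,\cdot)+\delta_n\Delta. \tag{1.2}$$

The order of the error in their Theorems 3.3, 4.2, 5.2 and 5.3 is

$$\max\{n^{-1/2},\ \min(\delta_n,\ n^{-2/(4+d)})\}. \tag{1.3}$$

This is the better of the rates of the two components. The mixing formula of Lee and Soleymani (2015) likewise aims at the better of two given rates.

A second line of work smooths the residuals from a parametric fit, or fits the model locally; see Glad (1998) and Fan, Wu and Feng (2009). It is known there that a nearly correct model calls for more smoothing (Eguchi and Copas, 1998; Eguchi, Kim and Park, 2003). The closest recent result is Corollary 3.2 of Zhu and Xiong (2026). They apply kernel ridge regression to the residuals and show that it beats direct smoothing in integrated squared error when the discrepancy shrinks. Their penalty is computed from a given bound on the size of the discrepancy.

When a bound on the smoothness of $\theta-f(\beta_0,\cdot)$ is known, optimal pointwise procedures are classical; see Sacks and Ylvisaker (1978), Donoho (1994) and Armstrong and Kolesár (2020). When it is unknown, adaptation over full smoothness classes costs a logarithm in mean squared error (Lepski, 1990; Brown and Low, 1996), and is impossible for confidence intervals (Low, 1997). Further restrictions are then needed. Examples are self-similarity (Giné and Nickl, 2010) and the conditions behind the rule of thumb of Armstrong and Kolesár, which infers a local smoothness constant from a global fit.

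Our starting point is that (1.2) already contains such a restriction. The same number $\delta_n$ scales both the roughness of the departure at $x$ and its $L_2$ norm, and the norm can be estimated. We use this estimate to choose the bandwidth. Let $c_n\to\infty$ as slowly as desired. Under the regularity conditions of Section 3, and uniformly over compact classes of smooth directions $\Delta$, we obtain the following results without knowledge of $\delta_n$.

(i) If $\sqrt n\,\delta_n\le c_n/2$, the new estimator equals $f(\hat\beta,x)$ with probability tending to one. Under a correct model it is therefore asymptotically normal with the parametric variance.

(ii) If $\sqrt n\,\delta_n\ge2c_n$, it is asymptotically normal with error of order

$$\delta_n^{d/(2s+d)}\,n^{-s/(2s+d)}, \tag{1.4}$$

with no logarithmic factor. For $s=2$ and $\delta_n\to0$, (1.4) is of smaller order than (1.3). The gain is a power of $n$ whenever $\delta_n=n^{-p}$ with $0<p<1/2$. For instance, with $d=4$ and $\delta_n=n^{-1/4}$ the error falls from $n^{-1/4}$ to $n^{-3/8}$. In the thin range between (i) and (ii), the error is $O_p(\delta_n)$, as in (1.3).

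(iii) Suppose that the smoothness of the normalized direction has a given bound. We then obtain confidence intervals that are valid uniformly in $\delta_n$, including $\delta_n=0$. For Gaussian errors and small $\delta_n$ in the range (ii), the estimator attains the exact minimax constant under the criterion of Huber (1968), even in competition with estimators that know $\delta_n$.

For Gaussian errors we also prove that every estimator with a normal $\sqrt n$-limit under the model fails to improve on the rate $\delta_n$ along some sequence with $\sqrt n\,\delta_n\to\infty$. A diverging threshold is thus unavoidable. Finally, we show that the normal limit in Theorem 3.3 of Fan and Ullah (1999) does not hold for their own estimator when the kernel has compact support.

The optimal kernel and the two-point argument for a known smoothness constant are classical. What we add is a single feasible estimator that attains the resulting bound, with a normal limit, throughout the range (ii), while agreeing with the parametric estimator under the model.

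Section 2 defines the estimator. Sections 3, 4 and 5 treat correct, incorrect and approximately correct models; the main result is Theorem 5.2. Section 6 gives lower bounds, Section 7 discusses limitations, and Section 8 contains the proofs.

We end the introduction with two definitions. Fix $s>0$ and $\rho>0$, and put $r=2s/(2s+d)$ and $\mathcal N=\{z:|z-x|\le\rho\}$. Write $\langle g_1,g_2\rangle=E[g_1(X)g_2(X)]$, and let $\|\cdot\|$ be the corresponding norm on $L_2(h)$.

**DEFINITION 1.1.** For a function $g$, the seminorm $[g]$ is the smallest $L\le\infty$ for which some polynomial $P$ of degree less than $s$ satisfies $|g(z)-P(z-x)|\le L|z-x|^s$ on $\mathcal N$.

**DEFINITION 1.2.** A set $\mathscr D$ of functions is a *class of directions* if its members have $\|\Delta\|=1$, it is relatively compact in $L_2(h)$, and $[\mathscr D]\equiv\sup_{\Delta\in\mathscr D}[\Delta]<\infty$.

A single function with $\|\Delta\|=1$ and $[\Delta]<\infty$ forms a class of directions. By the Arzelà–Ascoli theorem, so do the functions of unit norm in any Hölder ball of order $s$ on $R^d$.

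## 2. THE COMBINED ESTIMATOR

Let $\hat\beta$ be the nonlinear least squares estimator and $e_i=Y_i-f(\hat\beta,X_i)$. The user chooses $s$, constants $M>0$ and $\alpha\in(0,1/2)$, and two slowly diverging sequences $c_n$ and $k_n$, the latter of integers. Put $\zeta=\Phi^{-1}(1-\alpha)$, $\sigma^2(z)=E(\varepsilon^2\mid X=z)$ and $v=\sigma^2(x)/h(x)$. The choices of $M$ and $\alpha$ affect constants but not rates.

*The smoother.* Among polynomials of degree less than $s$ with $P(0)=1$, let $P_*$ minimize $\int(|P(u)|-|u|^s)_+^2\,du$. Define

$$\psi(u)=\operatorname{sgn}(P_*(u))\,(|P_*(u)|-|u|^s)_+,\qquad K=\psi\Big/\!\int\psi .$$

This is the optimal kernel of Sacks and Ylvisaker (1978). For $s\le2$ we have $\psi(u)=(1-|u|^s)_+$.

Let $U(u)$ be the vector of monomials $u^\nu$ with $|\nu|<s$, beginning with $1$. Let $V(u)$ have first entry $K(u)$ and remaining entries $u^\nu(1-|u|^2)_+$. With $\iota=(1,0,\dots,0)'$, put

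$$w_i(a)=\iota'\Big\{\sum_jV\Big(\frac{X_j-x}a\Big)U\Big(\frac{X_j-x}a\Big)'\Big\}^{-1}V\Big(\frac{X_i-x}a\Big), \tag{2.1}$$

and $w_i(a)=0$ if the matrix is singular. In the nonsingular case, $\sum_iw_i(a)P(X_i-x)=P(0)$ for every polynomial of degree less than $s$. For $s=2$ these are the local linear weights with the Epanechnikov kernel.

With $a_*=n^{-1/(2s+d)}$, the ordinary kernel estimator is $\hat g(x)=\sum_iw_i(a_*)Y_i$. Let $\hat v$ be the sample variance of the $Y_i$ with $|X_i-x|\le a_*$, divided by the uniform-kernel estimate of $h(x)$ from the same ball. Put $\hat v=1$ if this is zero or undefined.

*The distance from the model.* Divide $[-k_n,k_n)^d$ into $m_n=(2k_n^2)^d$ cubes of side $1/k_n$. Retain a cube $A$ if it contains $n_A\ge n/m_n^2$ of the $X_i$, and let $\bar e_A$ be its mean residual. Define

$$S_n^2=\frac1n\sum_{A\text{ retained}}n_A\bar e_A^2,\qquad \hat\delta=\max(S_n,\ c_nn^{-1/2}). \tag{2.2}$$

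*The bandwidth.* For $\delta>0$ let

$$a_n(\delta)=\Big(\frac{\zeta^2v}{nM^2\delta^2\int\psi^2}\Big)^{1/(2s+d)},\qquad t_n(\delta)=M\delta\,a_n(\delta)^s=(M\delta)^{1-r}\Big(\frac{\zeta^2v}{n\int\psi^2}\Big)^{r/2}. \tag{2.3}$$

Let $\hat a$ and $\hat t$ be these quantities with $\hat\delta$ and $\hat v$ in place of $\delta$ and $v$. In effect, the lack-of-fit statistic $n\hat\delta^2$ takes the place of the sample size in the usual bandwidth formula.

*The combination.* Put

$$\tilde\theta(x)=f(\hat\beta,x)+\sum_iw_i(\hat a)e_i,\qquad \bar\theta(x)=\begin{cases}f(\hat\beta,x)&\text{if }S_n\le c_nn^{-1/2},\\ \tilde\theta(x)&\text{otherwise.}\end{cases}$$

The combined estimator is

$$\hat\theta(x)=\hat\lambda\,\bar\theta(x)+(1-\hat\lambda)\,\hat g(x),\qquad \hat\lambda=\min\Big\{1,\ \frac{c_nn^{-r/2}}{|\bar\theta(x)-\hat g(x)|}\Big\}. \tag{2.4}$$

The weight is a limited translation rule in the sense of Efron and Morris (1971). It protects against departures that $S_n$ fails to detect.

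Throughout, the law of $(X,\varepsilon)$ is fixed, while $\theta$ may depend on $n$. We write $Df$ and $D^2f$ for derivatives in $\beta$, and $C$ for constants that may change from line to line.

## 3. CORRECT PARAMETRIC SPECIFICATION

We use the following conditions.

**Assumption A.** (A1) $E\varepsilon^4<\infty$. On $\mathcal N$, the functions $h$ and $\sigma^2$ are continuous and positive, and $E(\varepsilon^4\mid X=z)$ is bounded.

(A2) The parameter set $\mathscr B\subset R^q$ is compact and convex, and $f$ is measurable in $z$ and twice continuously differentiable in $\beta$. There is a function $F\ge1$, bounded on $\mathcal N$ and with $EF^4(X)<\infty$, that dominates $|f|$, $|Df|$ and $|D^2f|$ for all $\beta$. Moreover, $\sup_\beta[f(\beta,\cdot)]<\infty$.

(A3) $c_n\to\infty$, $c_n=O(\log n)$, $k_n\to\infty$ and $m_n=o(c_n)$.

(A4) $\beta_0$ is interior to $\mathscr B$, and $\Sigma=E[Df(\beta_0,X)Df(\beta_0,X)']$ is nonsingular. For some $\kappa>0$ and all $\gamma\in\mathscr B$, $\|f(\gamma,\cdot)-f(\beta_0,\cdot)\|^2\ge2\kappa|\gamma-\beta_0|^2$.

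No derivative of $h$ is required. Condition (A2) is somewhat stronger than the corresponding condition of Fan and Ullah, because we need $\hat\beta$ to be $\sqrt n$-consistent uniformly in $\theta$. Condition (A3) allows $c_n$ to diverge arbitrarily slowly. The estimator does not depend on $\rho$, $F$ or $\kappa$.

**THEOREM 3.1.** *Let* (A1)–(A4) *hold and $\theta=f(\beta_0,\cdot)$. Then $P\{\hat\theta(x)=f(\hat\beta,x)\}\to1$, and $\sqrt n\,[\hat\theta(x)-\theta(x)]\to N(0,\sigma_0^2)$ in distribution, where*

$$\sigma_0^2=\int[Df(\beta_0,z)'\Sigma^{-1}Df(\beta_0,x)]^2\sigma^2(z)h(z)\,dz .$$

Under homoskedasticity, $\sigma_0^2$ is strictly smaller than the variance $\sigma_c^2$ in Theorem 3.3 of Fan and Ullah (1999). There is also a qualitative difference. The error of their estimator $\hat\theta_{FU}(x)$ contains the product of the error in the weight and the error of the kernel estimator. These two factors are asymptotically independent and normal, so their product is not normal.

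**PROPOSITION 3.2.** *Suppose that the model is correct and Assumption A of Fan and Ullah* (1999) *holds. Let their kernel be bounded with compact support, and let $h(x)\sigma^2(x)>0$. Then $\sqrt n\,[\hat\theta_{FU}(x)-\theta(x)]$ does not converge to a normal law.*

Their conclusion that the rate is $n^{-1/2}$ is unaffected.

## 4. INCORRECT PARAMETRIC SPECIFICATION

For a fixed regression function outside the model, we replace (A4) by the following condition.

(A4′) $\theta=f(\beta^*,\cdot)+\delta\Delta$ with $\beta^*\in\mathscr B$, $\delta>0$, $\|\Delta\|=1$, $[\Delta]<\infty$ and $|\theta|\le2F$. For some $\kappa>0$ and all $\gamma\in\mathscr B$, $\|\theta-f(\gamma,\cdot)\|^2\ge\delta^2+\kappa|\gamma-\beta^*|^2$.

**THEOREM 4.1.** *Under* (A1)–(A3) *and* (A4′),

$$\frac{\hat\theta(x)-\theta(x)-b_n}{t_n(\delta)}\to N\Big(0,\frac{r^2}{\zeta^2}\Big)$$

*in distribution, where $b_n=\delta\{\int K(u)\Delta(x+a_n(\delta)u)\,du-\Delta(x)\}=O(n^{-r/2})$.*

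The rate is the kernel rate, and the bias involves only the departure from the model. The next guarantee is uniform and needs no relation between $\theta$ and the model.

**THEOREM 4.2.** *Under* (A1)–(A3), *for every $L<\infty$,*

$$\sup_{[\theta]\le L}P_\theta\{|\hat\theta(x)-\theta(x)|>2c_nn^{-r/2}\}\to0 .$$

Theorem 6.2(b) shows that a diverging factor is necessary here.

## 5. APPROXIMATELY CORRECT PARAMETRIC SPECIFICATION

Fix $\kappa>0$ and a class of directions $\mathscr D$. Let $\Theta(\mathscr D)$ consist of the functions $\theta=f(\beta,\cdot)+\delta\Delta$, with $\beta\in\mathscr B$, $\delta\ge0$ and $\Delta\in\mathscr D$, that satisfy $|\theta|\le2F$ and

$$\|\theta-f(\gamma,\cdot)\|^2\ge\delta^2+\kappa|\gamma-\beta|^2\qquad\text{for all }\gamma\in\mathscr B. \tag{5.1}$$

Thus $f(\beta,\cdot)$ is the best approximation to $\theta$ in the model, and $\delta\le3\|F\|$ is the distance from $\theta$ to the model.

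We consider an arbitrary sequence $\theta_n=f(\beta_n,\cdot)+\delta_n\Delta_n$ in $\Theta(\mathscr D)$, so that the results hold uniformly over this class. Put

$$\bar\delta_n=\max(\delta_n,c_nn^{-1/2}),\qquad a_n=a_n(\bar\delta_n),\qquad t_n=t_n(\bar\delta_n).$$

The first result describes the data-driven quantities.

**LEMMA 5.1.** *Under* (A1)–(A3), *$S_n=\delta_n+o_p(\bar\delta_n)$. The ratios $\hat\delta/\bar\delta_n$, $\hat a/a_n$ and $\hat t/t_n$ tend to one in probability.*

**THEOREM 5.2.** *Let* (A1)–(A3) *hold and $\theta_n\in\Theta(\mathscr D)$. Put*

$$b_n=\delta_n\Big\{\int K(u)\Delta_n(x+a_nu)\,du-\Delta_n(x)\Big\}.$$

(a) *Whatever the sequence $\delta_n$, we have $|b_n|\le(1-r)\,t_n[\Delta_n]/M$ for large $n$, and*

$$\frac{\tilde\theta(x)-\theta_n(x)-b_n}{t_n}\to N\Big(0,\frac{r^2}{\zeta^2}\Big)\quad\text{in distribution}. \tag{5.2}$$

(b) *If $\sqrt n\,\delta_n\ge2c_n$, then $P\{\hat\theta(x)=\tilde\theta(x)\}\to1$. Hence $\hat\theta(x)$ satisfies* (5.2), *with $t_n$ of exact order $\delta_n^{d/(2s+d)}n^{-s/(2s+d)}$.*

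(c) *If $\sqrt n\,\delta_n\le c_n/2$, then $P\{\hat\theta(x)=f(\hat\beta,x)\}\to1$. If $\sqrt n\,\delta_n\le2c_n$, then $\hat\theta(x)-\theta_n(x)=O_p(n^{-1/2}+\delta_n)$.*

The theorem does not require $[\mathscr D]\le M$. We now specialize it to the setting of Fan and Ullah. The orthogonality condition below is their (A6″). For $s=2$, the condition $[\Delta]<\infty$ is the kind of smoothness that their (A2) imposes on $\theta$, required here only at $x$.

**COROLLARY 5.3.** *Let* (A1)–(A4) *hold and $\theta_n=f(\beta_0,\cdot)+\delta_n\Delta$ with $0\le\delta_n\to0$. Suppose that $\|\Delta\|=1$, $[\Delta]<\infty$, $E\Delta^4(X)<\infty$ and $\langle Df(\beta_0,\cdot),\Delta\rangle=0$. Then the conclusions of Theorem* 5.2 *hold, and in particular:*

(a) *If $\sqrt n\,\delta_n\to\ell<\infty$, then $\sqrt n\,[\hat\theta(x)-\theta_n(x)]\to N(-\ell\Delta(x),\sigma_0^2)$ in distribution.*

(b) *If $\sqrt n\,\delta_n\ge2c_n$, $s=2$ and $\Delta$ is twice differentiable at $x$, then*

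$$\frac{\hat\theta(x)-\theta_n(x)}{t_n(\delta_n)}\to N\Big(\frac{\operatorname{tr}\nabla^2\Delta(x)}{2(d+4)M},\ \frac{16}{(d+4)^2\zeta^2}\Big)\quad\text{in distribution}.$$

In (b), $t_n(\delta_n)$ is of order $\delta_n(\sqrt n\,\delta_n)^{-r}=\delta_n^{1-r}n^{-r/2}$. It is therefore negligible compared with both $\delta_n$ and $n^{-r/2}$, which are the rates in Theorems 5.2(b), 5.2(c) and 5.3(b) of Fan and Ullah.

When $M$ bounds the smoothness of the direction, the bias and the standard deviation combine into a simple error bound.

**COROLLARY 5.4.** *Let* (A1)–(A3) *hold and $[\mathscr D]\le M$. For each choice of sign,*

$$\limsup_n\ \sup_{\theta\in\Theta(\mathscr D)}P_\theta\{\pm[\tilde\theta(x)-\theta(x)]>\hat t\,\}\le\alpha, \tag{5.3}$$

$$\limsup_n\ \sup_{\theta\in\Theta(\mathscr D):\ \sqrt n\,\delta\ge2c_n}P_\theta\{\pm[\hat\theta(x)-\theta(x)]>t_n(\delta)\}\le\alpha. \tag{5.4}$$

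By (5.3), the interval $\tilde\theta(x)\pm\hat t$ has asymptotic coverage at least $1-2\alpha$ uniformly over $\Theta(\mathscr D)$. This includes the model and its $n^{-1/2}$-neighborhoods. The length of the interval is of order $c_n^{1-r}n^{-1/2}$ under the model, and of order (1.4) when $\sqrt n\,\delta_n\ge c_n$.

## 6. LOWER BOUNDS

In this section we add the following condition.

**Assumption B.** Given $X$, the error is $N(0,\sigma^2(X))$, with $\inf\sigma^2>0$. The matrix $\Sigma_\rho=E[Df(\beta_0,X)Df(\beta_0,X)'1\{X\notin\mathcal N\}]$ is nonsingular.

Under (A4), the second requirement holds whenever $\rho$ is small. Following Huber (1968), we judge an estimator by the smallest radius at which both one-sided error probabilities are at most $\alpha$.

**THEOREM 6.1.** *Let* (A1), (A2), (A4) *and Assumption B hold. There are $\delta_0>0$ and a class of directions $\mathscr D_0$ with $[\mathscr D_0]\le M$ that have the following properties. The function $\theta=f(\beta_0,\cdot)+\delta\Delta$ lies in $\Theta(\mathscr D_0)$ for all $\delta\in[0,\delta_0]$ and $\Delta\in\mathscr D_0$. If $\delta=\delta_n\le\delta_0$ and $\sqrt n\,\delta_n\to\infty$, then for every estimator $T_n$ and every $\eta\in(0,1)$,*

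$$\liminf_n\ \sup_{\Delta\in\mathscr D_0}\ \max_\pm P_\theta\{\pm[T_n-\theta(x)]\ge\eta\,t_n(\delta_n)\}\ge\Phi(-\eta^{1/r}\zeta)>\alpha .$$

The estimator $T_n$ may depend on $\beta_0$, $\delta_n$, $h$ and $\sigma^2$. Together with (5.4), the theorem identifies $t_n(\delta)$ as the exact asymptotic minimax radius for every class $\mathscr D\supset\mathscr D_0$ with $[\mathscr D]\le M$. The single estimator $\hat\theta(x)$ attains it for all $\delta$ between $2c_nn^{-1/2}$ and $\delta_0$.

The sequence $c_n$ appears in Theorems 4.2 and 5.2(b). In neither place can it be replaced by a constant.

**THEOREM 6.2.** *Let* (A1), (A2), (A4) *and Assumption B hold, and let $T_n$ be any estimator.*

(a) *Suppose that $\sqrt n\,[T_n-\theta(x)]$ has a normal limit under $\theta=f(\beta_0,\cdot)$. Then there are a direction $\Delta$ as in Corollary* 5.3, *with $\Delta(x)>0$, and a sequence $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$, such that under $\theta_n=f(\beta_0,\cdot)+\delta_n\Delta$,*

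$$P\{T_n-\theta_n(x)\le-\delta_n\Delta(x)/2\}\to1 .$$

(b) *Suppose that $T_n-\theta(x)=o_p(n^{-r/2})$ under $\theta=f(\beta_0,\cdot)$. Then for all $L>[f(\beta_0,\cdot)]$ and $C_0>0$,*

$$\sup_{[\theta]\le L}P_\theta\{|T_n-\theta(x)|>C_0n^{-r/2}\}\to1 .$$

Part (a) uses a change of measure in the manner of Bahadur (1960). Part (b) is an in-probability form of the superefficiency phenomenon of Brown and Low (1996).

## 7. CONCLUDING COMMENTS

Combining two fixed estimators yields the better of their rates. Estimating the distance from the model, and letting it determine the bandwidth, yields the faster rate (1.4) together with a normal limit.

The results have several limitations. The order $s$ is chosen by the user. The exact constant and the coverage statement need the bound $[\mathscr D]\le M$, although the rate and the normal limit do not. Outside classes of the form $\Theta(\mathscr D)$, we guarantee only Theorem 4.2. The lower bounds are proved for Gaussian errors. Finally, all statements are asymptotic, and we have not studied the finite-sample choice of $c_n$ and $k_n$.

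## 8. TECHNICAL LEMMAS AND PROOFS

We begin with four lemmas. The first records classical properties of the kernel.

**LEMMA 8.1.** *The polynomial $P_*$ exists. The function $\psi$ is continuous with compact support, $\psi(0)=1$, and $|\psi(u)-P_*(u)|\le|u|^s$. Moreover,*

$$\int K(u)u^\nu du=0\quad(1\le|\nu|<s),\qquad \int\psi^2=r\int\psi,\qquad \int|K(u)||u|^sdu=1-r .$$

*Proof.* Let $J(P)=\int(|P|-|u|^s)_+^2du$. Since $\deg P<s$, the integrand has compact support, locally uniformly in the coefficients of $P$. So $J$ is convex and continuously differentiable. It is also coercive, because $J(P)\ge\int_{|u|\le1}(|P|-1)_+^2du$. Hence $P_*$ exists, and the stated properties of $\psi$ follow from its definition.

The first-order conditions are $\int\psi u^\nu=0$ for $1\le|\nu|<s$. Since $\psi^2=\psi P_*-|\psi||u|^s$, they give

$$\int\psi^2=\int\psi-\int|\psi||u|^s .$$

Next, $J(P_*(\tau\,\cdot))=\tau^{-d}\int(|P_*|-\tau^{-s}|u|^s)_+^2du$ is minimal at $\tau=1$. Differentiating gives $d\int\psi^2=2s\int|\psi||u|^s$. The two identities yield the remaining claims. ∎

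**LEMMA 8.2.** *Let* (A1) *and* (A2) *hold.*

(a) *If $\theta_n\in\Theta(\mathscr D)$, then $\hat\beta-\beta_n=O_p(n^{-1/2})$.*

(b) *Let* (A4) *hold, $\|\Delta\|=1$ and $\langle Df(\beta_0,\cdot),\Delta\rangle=0$. Then $f(\beta_0,\cdot)+\delta\Delta$ satisfies* (5.1) *with $\beta=\beta_0$ whenever $0\le\delta\le\kappa/\|F\|$. If also $|\Delta|\le CF$ and $\delta=\delta_n\to0$, then $\sqrt n\,[f(\hat\beta,x)-f(\beta_0,x)]\to N(0,\sigma_0^2)$ in distribution.*

*Proof.* (a) Let $Q_n(\gamma)=n^{-1}\sum_i[Y_i-f(\gamma,X_i)]^2$ and $Q=EQ_n$. By (5.1) and $Q_n(\hat\beta)\le Q_n(\beta_n)$,

$$\kappa|\hat\beta-\beta_n|^2\le Q(\hat\beta)-Q(\beta_n)\le|\hat\beta-\beta_n|\,\sup_\gamma|D(Q_n-Q)(\gamma)| .$$

The functions $[Y-f(\gamma,X)]Df(\gamma,X)$ are bounded by $G=(|\varepsilon|+4F)F$, and are Lipschitz in $\gamma$ with constant $G$. For such a class, the bracketing maximal inequality bounds the expectation of the supremum by $Cn^{-1/2}$, where $C$ depends only on $EG^2<\infty$ and $\mathscr B$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). This proves (a).

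(b) The remainder in the linear expansion of $f(\gamma,\cdot)$ about $\beta_0$ is at most $F|\gamma-\beta_0|^2/2$. Hence, by orthogonality and (A4),

$$\|f(\beta_0,\cdot)+\delta\Delta-f(\gamma,\cdot)\|^2\ge\delta^2+(2\kappa-\delta\|F\|)|\gamma-\beta_0|^2 .$$

This gives (5.1). The argument for (a) now shows that $\hat\beta\to\beta_0$ in probability, so $DQ_n(\hat\beta)=0$ with probability tending to one. By the uniform law of large numbers, $D^2Q_n$ converges uniformly to a continuous function whose value at $\beta_0$ is $2\Sigma$. Finally,

$$\sqrt n\,DQ_n(\beta_0)=-2n^{-1/2}\sum_i\varepsilon_iDf(\beta_0,X_i)+O_p(\delta_n),$$

again by orthogonality. The central limit theorem and the delta method complete the proof. ∎

**LEMMA 8.3.** *Let* (A1) *hold. Let $a_n$ be any nonrandom sequence with $a_n\to0$ and $N\equiv na_n^d\to\infty$, and let $\hat a$ be any random sequence with $\hat a/a_n\to1$ in probability.*

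(a) *$\sum_i|w_i(\hat a)|=O_p(1)$. With probability tending to one, $w_i(\hat a)=0$ for all $X_i\notin\mathcal N$.*

(b) *For nonrandom functions $g_n$ with $[g_n]<\infty$,*

$$\sum_iw_i(\hat a)g_n(X_i)=\int K(u)g_n(x+a_nu)\,du+o_p([g_n]a_n^s).$$

*For large $n$, the integral differs from $g_n(x)$ by at most $(1-r)[g_n]a_n^s$.*

(c) *$N^{1/2}\sum_iw_i(\hat a)\varepsilon_i\to N(0,v\int K^2)$ in distribution.*

*Proof.* Put $u_i=(X_i-x)/a_n$ and $\hat\tau=\hat a/a_n$. Let $\phi$ be any entry of $V$ or $VU'$. There are constants $R$ and $C$ such that, for $\tau\in[1/2,2]$, the function $\phi(u/\tau)$ vanishes for $|u|>R$, is bounded by $C$, and is $C$-Lipschitz in $\tau$. For $\psi$ this holds because $\operatorname{sgn}(p)(|p|-y)_+$ is Lipschitz in $p$ and in $y\ge0$.

The number of indices with $|u_i|\le R$ is $O_p(N)$. Let $\xi_n$ be nonrandom functions that are uniformly bounded on $\{|u|\le R\}$. The Lipschitz property, Chebyshev's inequality and the continuity of $h$ give

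$$\frac1N\sum_i\phi(u_i/\hat\tau)\xi_n(u_i)=\frac1N\sum_i\phi(u_i)\xi_n(u_i)+O_p(|\hat\tau-1|)=h(x)\int\phi\,\xi_n+o_p(1). \tag{8.1}$$

Thus the matrix in (2.1), divided by $N$, converges in probability to $h(x)\Gamma$, where $\Gamma=\int VU'$. By Lemma 8.1 the first row of $\Gamma$ is $\iota'$. Its lower right block is a positive definite Gram matrix. So $\Gamma$ is invertible, $\iota'\Gamma^{-1}=\iota'$, and

$$w_i(\hat a)=\frac{(\iota+o_p(1))'\,V(u_i/\hat\tau)}{Nh(x)}, \tag{8.2}$$

where the $o_p(1)$ vector does not depend on $i$. This gives (a).

For (b), write $g_n(x+a_nu)=P_n(a_nu)+[g_n]a_n^s\xi_n(u)$, where $\deg P_n<s$ and $|\xi_n(u)|\le|u|^s$ for $|a_nu|\le\rho$. Both the weights and the kernel $K$ map the polynomial part to $P_n(0)=g_n(x)$. By (8.1) and (8.2), $\sum_iw_i(\hat a)\xi_n(u_i)=\int K\xi_n+o_p(1)$. By Lemma 8.1, $|\int K\xi_n|\le1-r$.

For (c), let $\phi$ be an entry of $V$ and put $Z(\tau)=N^{-1/2}\sum_i\phi(u_i/\tau)\varepsilon_i$. Let $\dot\phi(u,\tau)$ be a jointly measurable version of $\partial\phi(u/\tau)/\partial\tau$ with $|\dot\phi|\le C1\{|u|\le R\}$. Then

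$$Z(\tau)-Z(1)=\int_1^\tau N^{-1/2}\sum_i\dot\phi(u_i,y)\varepsilon_i\,dy .$$

The integrand has second moment bounded uniformly in $y$ and large $n$. Hence $E\sup_{|\tau-1|\le\eta}|Z(\tau)-Z(1)|\le C\eta$ for $\eta\le1/2$, and so $Z(\hat\tau)=Z(1)+o_p(1)$.

The summands of $Z(1)$ have fourth moments adding up to $O(1/N)$. Lyapunov's theorem gives $Z(1)\to N(0,h(x)\sigma^2(x)\int\phi^2)$. Now apply (8.2). ∎

**LEMMA 8.4.** *Let* (A1) *hold and $[\theta_n]=O(1)$. Then $\hat g(x)-\theta_n(x)=O_p(n^{-r/2})$. If the $\theta_n$ are also uniformly bounded on $\mathcal N$, then $\hat v\to v$ in probability.*

*Proof.* The first claim is Lemma 8.3 with $\hat a=a_n=a_*$.

For the second, the polynomials attached to $\theta_n$ by Definition 1.1 are uniformly bounded on $\{|u|\le\rho\}$, so their coefficients are bounded. Therefore $\sup_{|z-x|\le a_*}|\theta_n(z)-\theta_n(x)|\to0$. By Chebyshev's inequality, the density estimate tends to $h(x)$, and the averages of $\varepsilon_i$ and $\varepsilon_i^2$ over the ball tend to $0$ and $\sigma^2(x)$. ∎

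*Proof of Lemma 5.1.* Equip $R^n$ with the norm $\|y\|_n^2=n^{-1}\sum_iy_i^2$, and identify a function with its vector of values at the $X_i$. Let $\Pi$ be the orthogonal projection onto the span of the indicators of the retained cubes. Then $S_n=\|\Pi e\|_n$, where

$$e=\delta_n\Delta_n+\varepsilon+[f(\beta_n,\cdot)-f(\hat\beta,\cdot)].$$

By Lemma 8.2(a), the last term has norm at most $|\hat\beta-\beta_n|\,\|F\|_n=O_p(n^{-1/2})$. For the second term,

$$E[\|\Pi\varepsilon\|_n^2\mid X_1,\dots,X_n]=\frac1n\sum_{A\text{ retained}}\frac1{n_A}\sum_{X_i\in A}\sigma^2(X_i)\le\frac{m_n^2}{n^2}\sum_i\sigma^2(X_i).$$

Hence, by (A3),

$$S_n=\delta_n\|\Pi\Delta_n\|_n+O_p(m_nn^{-1/2})=\delta_n\|\Pi\Delta_n\|_n+o_p(\bar\delta_n).$$

We show that $\|\Pi\Delta_n\|_n\to1$ in probability. By relative compactness and a subsequence argument, we may assume that $\Delta_n\to\Delta$ in $L_2(h)$. Then $\|\Delta_n-\Delta\|_n\to0$ and $\|\Delta_n\|_n\to1$ in probability.

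Given $\eta>0$, choose a continuous, compactly supported $g$ with $\|\Delta-g\|<\eta$. Let $g_n$ equal, on each cube, the value of $g$ at its center, and let it vanish outside the cubes. Then $\sup|g_n-g|\to0$. The discarded cubes contain at most $n/m_n$ observations in all. Comparing $\Pi\Delta_n$ with the restriction of $g_n$ to the retained cubes gives

$$\|\Delta_n-\Pi\Delta_n\|_n\le\|\Delta_n-g\|_n+\sup|g-g_n|+m_n^{-1/2}\sup|g|\le\eta+o_p(1).$$

Since $\eta$ is arbitrary, $\|\Pi\Delta_n\|_n\to1$, and so $S_n=\delta_n+o_p(\bar\delta_n)$.

Because $|\hat\delta-\bar\delta_n|\le|S_n-\delta_n|$, we get $\hat\delta/\bar\delta_n\to1$. Finally, $|\theta_n|\le2F$ and $[\theta_n]\le\sup_\beta[f(\beta,\cdot)]+3\|F\|[\mathscr D]$. So Lemma 8.4 gives $\hat v\to v$, and the claims about $\hat a$ and $\hat t$ follow. ∎

*Proof of Theorem 5.2.* (a) Since $n\bar\delta_n^2\ge c_n^2$ and $\bar\delta_n=O(1)$, we have $a_n\to0$ and $na_n^d\to\infty$. By Lemma 5.1, Lemma 8.3 applies. By (2.3) and Lemma 8.1,

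$$\frac{v\int K^2}{na_n^d}=\frac{t_n^2\,(\int\psi^2)^2}{\zeta^2(\int\psi)^2}=\frac{r^2t_n^2}{\zeta^2}. \tag{8.3}$$

In particular, $n^{-1/2}=o(t_n)$. With $d_n(z)=f(\hat\beta,z)-f(\beta_n,z)$,

$$\tilde\theta(x)-\theta_n(x)=\Big\{d_n(x)-\sum_iw_i(\hat a)d_n(X_i)\Big\}+\delta_n\Big\{\sum_iw_i(\hat a)\Delta_n(X_i)-\Delta_n(x)\Big\}+\sum_iw_i(\hat a)\varepsilon_i .$$

The first term is $O_p(n^{-1/2})$, by Lemmas 8.2(a) and 8.3(a) and the boundedness of $F$ on $\mathcal N$.

Since $\delta_na_n^s\le t_n/M$, Lemma 8.3(b) shows that the second term is $b_n+o_p(t_n)$, and that $|b_n|\le(1-r)t_n[\Delta_n]/M$.

By Lemma 8.3(c) and (8.3), the third term divided by $t_n$ tends to $N(0,r^2/\zeta^2)$. This proves (a), and also shows that $\tilde\theta(x)-\theta_n(x)=O_p(t_n)$.

(b) and (c). We first note that $\Delta(x)$ is bounded over $\mathscr D$. Indeed, $h$ is bounded away from zero on $\mathcal N$, $\|\Delta\|=1$ and $[\Delta]\le[\mathscr D]$. So the polynomial attached to $\Delta$ has bounded Lebesgue $L_2$ norm on $\{|u|\le\rho\}$, and hence bounded coefficients. It follows that

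$$f(\hat\beta,x)-\theta_n(x)=O_p(n^{-1/2}+\delta_n).$$

By passing to subsequences, it suffices to treat three cases.

If $\sqrt n\,\delta_n\ge2c_n$, Lemma 5.1 shows that $\bar\theta(x)=\tilde\theta(x)$ with probability tending to one.

If $\sqrt n\,\delta_n\le c_n/2$, it shows that $\bar\theta(x)=f(\hat\beta,x)$ with probability tending to one.

If $c_n/2\le\sqrt n\,\delta_n\le2c_n$, then $t_n=o(\delta_n)$, so both possible values of $\bar\theta(x)$ have error $O_p(\delta_n)$.

In each case $\bar\theta(x)-\theta_n(x)=O_p(n^{-r/2})$, because $t_n=O(n^{-r/2})$ and $c_nn^{-1/2}=o(n^{-r/2})$. By Lemma 8.4, $\bar\theta(x)-\hat g(x)=O_p(n^{-r/2})$. Hence $P(\hat\lambda=1)\to1$, so $\hat\theta(x)=\bar\theta(x)$ with probability tending to one. ∎

*Proof of Corollary 5.3.* Replace $F$ by $F+|\Delta|$, which still satisfies (A2). By Lemma 8.2(b), $\theta_n\in\Theta(\{\Delta\})$ for large $n$. Part (a) follows from Theorem 5.2(c) and Lemma 8.2(b).

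In (b), the kernel $K$ is nonnegative and radial, so $\int Kuu'\,du=(1-r)I/d=I/(d+4)$. A Taylor expansion gives

$$b_n/t_n\to\frac{\operatorname{tr}\nabla^2\Delta(x)}{2(d+4)M}.$$

Now apply Theorem 5.2(b) with $r=4/(d+4)$. ∎

*Proof of Corollary 5.4.* It suffices to consider an arbitrary sequence in the class. By Theorem 5.2(a), $|b_n|\le(1-r)t_n$, and by Lemma 5.1, $\hat t/t_n\to1$. Thus the event in (5.3) implies

$$\pm[\tilde\theta(x)-\theta_n(x)-b_n]/t_n>r+o_p(1).$$

By (5.2), the probability of this event tends to $1-\Phi(\zeta)=\alpha$. The same argument, with Theorem 5.2(b), gives (5.4). ∎

*Proof of Theorems 3.1, 4.1 and 4.2.* Theorem 3.1 follows from Theorem 5.2(c) with $\delta_n=0$ and the calculation in Lemma 8.2(b), in which the term involving $\Delta$ is then absent. Theorem 4.1 is Theorem 5.2(b) for a constant sequence with $\mathscr D=\{\Delta\}$.

For Theorem 4.2, (2.4) gives $|\hat\theta(x)-\hat g(x)|\le c_nn^{-r/2}$. Apply the first claim of Lemma 8.4 along an arbitrary sequence with $[\theta_n]\le L$. ∎

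*Proof of Proposition 3.2.* In this proof only, $a$, $K$, $K_{ij}$, $B$, $\hat g$ and $\hat\lambda$ are as in Fan and Ullah (1999). In particular, $\hat g$ is the Nadaraya–Watson estimator and $na^{d+4}$ is bounded. Put $A_n=a^{-d/2}(\hat\lambda-1)$ and $Z_n=(na^d)^{1/2}[\hat g(x)-\theta(x)]$. Then

$$\sqrt n\,[\hat\theta_{FU}(x)-\theta(x)]=\hat\lambda\sqrt n\,[f(\hat\beta,x)-\theta(x)]-A_nZ_n. \tag{8.4}$$

Their Lemma 3.1(d) states that $A_n=H_n+o_p(1)\to N(0,\sigma_\alpha^2)$ with $\sigma_\alpha>0$. Here $H_n$ is a fixed linear combination of

$$a^{2+d/2}\sum_i\varepsilon_iB(X_i)\qquad\text{and}\qquad\frac1{(n-1)a^{d/2}}\sum_{i<j}\varepsilon_i\varepsilon_jK_{ij}[h(X_i)+h(X_j)],$$

and $E[\varepsilon^2B^2(X)]<\infty$. The coefficients of the combination play no role below.

Let $W$ be a ball about $x$, of radius $O(a)$, that contains the kernel window at $x$. Obtain $H_n'$ from $H_n$ by setting $\varepsilon_i=0$ whenever $X_i\in W$. Their assumptions make $h$ and $h\sigma^2$ bounded, so

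$$E(H_n-H_n')^2\le C\,E[\varepsilon^2B^2(X)1\{X\in W\}]+Ca^d\to0 .$$

Given the design, $Z_n$ is independent of $H_n'$, and it is the sum of a constant and a centered term. By Lyapunov's theorem, the conditional law of the centered term converges in probability to $N(0,\tau^2)$, where $\tau^2=v\int K^2>0$. Whatever the sign of the constant, the conditional probability that $|Z_n|>y$ is therefore at least $\Phi(-y/\tau)-o_p(1)$. Hence, for all large $y$,

$$\liminf_nP(|A_nZ_n|>y^2)\ge2\Phi(-2y/\sigma_\alpha)\,\Phi(-y/\tau)\ge e^{-Cy^2}.$$

The first term on the right of (8.4) has a normal limit. If the left side had one too, we would have $\limsup_nP(|A_nZ_n|>y^2)\le e^{-y^4/C}$ for all large $y$. This is a contradiction. ∎

*Proof of Theorem 6.1.* Write $f_0=f(\beta_0,\cdot)$ and $\dot f=Df(\beta_0,\cdot)$. For small $a>0$, the function $\psi_a(z)=a^s\psi((z-x)/a)$ is supported in $\mathcal N$. Put

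$$g_a=\psi_a-\langle\psi_a,\dot f\rangle'\,\Sigma_\rho^{-1}\dot f\,1_{\mathcal N^c}.$$

We have $\langle\psi_a,\dot f\rangle=O(a^{s+d})$. Together with Lemma 8.1, this gives, as $a\to0$,

$$\langle g_a,\dot f\rangle=0,\quad[g_a]\le1,\quad g_a(x)=a^s,\quad|g_a|\le Ca^sF,\quad E\,\frac{g_a^2(X)}{\sigma^2(X)}=\frac{a^{2s+d}\int\psi^2}{v}\,(1+o(1)). \tag{8.5}$$

The bounded functions vanishing on $\mathcal N$ form an infinite-dimensional subspace of $L_2(h)$. So one of them, $\Delta_0$, has unit norm and is orthogonal to $\dot f$. It is then orthogonal to every $g_a$. For a small $a_0>0$ define

$$\Delta_a^\pm=(1-M^2\|g_a\|^2)^{1/2}\Delta_0\pm Mg_a,\qquad\mathscr D_0=\{\Delta_a^\pm:0<a\le a_0\}.$$

These functions have unit norm, are orthogonal to $\dot f$, and satisfy $[\Delta_a^\pm]\le M$ and $|\Delta_a^\pm|\le CF$. The map $a\mapsto g_a$ is continuous in $L_2(h)$ and tends to zero as $a\to0$, so $\mathscr D_0$ is relatively compact. By Lemma 8.2(b), $f_0+\delta\Delta_a^\pm\in\Theta(\mathscr D_0)$ for all $\delta$ up to some $\delta_0>0$.

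Take $a=\eta^{1/s}a_n(\delta_n)$, which tends to zero, and let $\theta^\pm=f_0+\delta_n\Delta_a^\pm$. Then $\theta^\pm(x)=f_0(x)\pm\eta\,t_n(\delta_n)$. Given the design, the two laws of $(Y_1,\dots,Y_n)$ are Gaussian with a common covariance. Their Mahalanobis distance is $2I_n$, where

$$I_n^2=M^2\delta_n^2\sum_i\frac{g_a^2(X_i)}{\sigma^2(X_i)}.$$

By (2.3) and (8.5), $EI_n^2\to\eta^{2/r}\zeta^2$. The Neyman–Pearson lemma and the convexity of $y\mapsto\Phi(-\sqrt y)$ give

$$P_{\theta^+}\{T_n\le f_0(x)\}+P_{\theta^-}\{T_n>f_0(x)\}\ge2E\Phi(-I_n)\ge2\Phi\big(-(EI_n^2)^{1/2}\big)\to2\Phi(-\eta^{1/r}\zeta).$$

On the first event $T_n-\theta^+(x)\le-\eta\,t_n(\delta_n)$, and on the second $T_n-\theta^-(x)\ge\eta\,t_n(\delta_n)$. The result follows. ∎

*Proof of Theorem 6.2.* We keep the notation of the previous proof. Let $P_0$ and $P_g$ be the laws of the sample under $f_0$ and $f_0+g$. Under $P_g$, the log likelihood ratio is

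$$\Lambda=\sum_i\frac{g(X_i)\varepsilon_i}{\sigma^2(X_i)}+\frac12\sum_i\frac{g^2(X_i)}{\sigma^2(X_i)}.$$

For every event $A$ and every real $y$,

$$P_g(A)\le P_g(\Lambda>y)+e^yP_0(A). \tag{8.6}$$

(a) Choose $\tau$ larger than the standard deviation of the normal limit. Let $\Delta=g_a/\|g_a\|$ and $I^2=E[\Delta^2(X)/\sigma^2(X)]$. By (8.5), $\Delta(x)^2/I^2\to\infty$ as $a\to0$. Fix $a$ so small that $\Delta(x)^2>8\tau^2I^2$.

For an integer $j$, let $g=jn^{-1/2}\Delta$ and

$$A_{n,j}=\{\sqrt n\,[T_n-f_0(x)]>j\Delta(x)/2\}.$$

Under $P_g$, $\Lambda$ tends in distribution to $N(j^2I^2/2,\,j^2I^2)$. For large $j$, (8.6) with $y=j^2I^2$ therefore gives

$$\limsup_nP_g(A_{n,j})\le\Phi(-jI/2)+\exp\{j^2I^2-j^2\Delta(x)^2/(8\tau^2)\}.$$

The right side tends to zero as $j\to\infty$. A diagonal argument yields $j_n\to\infty$ with $j_n=o(\sqrt n)$ such that $A_{n,j_n}$ has probability tending to zero under $f_0+j_nn^{-1/2}\Delta$. Take $\delta_n=j_nn^{-1/2}$. Outside $A_{n,j_n}$ we have $T_n-\theta_n(x)\le-\delta_n\Delta(x)/2$.

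(b) Let $L'=L-[f_0]$ and $g=L'g_a$, with $a$ determined by $L'a^s=2C_0n^{-r/2}$. Then $[f_0+g]\le L$. By (8.5), $nE[g^2(X)/\sigma^2(X)]=O(1)$, so $\Lambda=O_p(1)$ under $P_g$. By (8.6), $T_n-f_0(x)=o_p(n^{-r/2})$ holds under $P_g$ as well. Since $g(x)=2C_0n^{-r/2}$, the claim follows. ∎
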